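# Beyond the Exponent: The Exact Order of the Error in Repeated Social Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $n\ge2$ agents who learn a binary state from streams of private signals, and who see nothing of each other but past guesses. The probability of a wrong guess at time $t$ has so far been studied through its exponential rate. We determine it up to constant factors. For myopic Bayesian agents on any strongly connected network, it is $\Theta(t^{-\gamma}e^{-rt})$, with explicit $r$ and $\gamma$ that do not depend on the network. For Gaussian signals, $\gamma=\frac32\sqrt n$. The result extends to all equilibria of forward-looking agents when the network is complete or the signals are unbounded in both directions. We also show that no choice of strategies gives every agent an error $o(t^{-\gamma}e^{-rt})$, so selfish Bayesian play is optimal up to a constant factor. The polynomial term comes from a moving barrier, as in the logarithmic correction for branching random walks.

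## 1. Introduction

In *repeated social learning*, each agent receives at every period a private signal about an unknown state, looks at the earlier guesses of her neighbors, and guesses again. This is a decentralized hypothesis test in which the only messages are the decisions themselves.

We are interested in the *error at time $t$*, the probability that the current guess is wrong. Keeping it small at all times restricts communication: an agent who is almost never wrong almost always repeats the same guess, and so reveals little about her signals. Harel et al. (2021) identified the resulting failure, *rational groupthink*, in which all agents hold a wrong guess for a long time.

The literature measures this error by its exponent, which leaves two questions open:

- It does not tell whether a designer could beat Bayesian agents by an unbounded factor. Harel et al. conjectured, for instance, that agents learn better if they underrate each other's information (see Brandl, 2025, Section 2).
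- It does not tell whether groupthink accounts for a constant or a vanishing share of the mistakes.

Even the exponent is difficult, because guesses depend on beliefs of all orders. Harel et al. asked how fast agents learn on incomplete networks. Huang et al. (2024) asked how the speed depends on the number of agents, the network and the discount factor. Liu (2026) recently found the exponent for symmetric binary signals on the complete network.

This leads to our question: *What is the exact order of the error of Bayesian agents on a network, and can any other strategies improve it?*

## 2. Contributions

Let $\varepsilon_t=(1+t)^{-\gamma}e^{-rt}$, with $r$ and $\gamma$ defined in Section 4.

- We prove a lower bound for arbitrary strategies. If all errors are $O(\varepsilon_t)$, then a wrong consensus lasts from a fixed period until $t$ with probability $\Omega(\varepsilon_t)$.
- We prove that every myopic Bayesian agent on a strongly connected network has error $\Theta(\varepsilon_t)$. The same holds in every equilibrium with discounting, under Assumption 4.2. The constants depend on neither the network nor the equilibrium.
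- We show that groupthink accounts for a constant share of the mistakes, and that a wrong consensus typically dates from the first few periods. We also find, up to a bounded term, the evidence that an agent draws from a lasting consensus.

Table 1 compares these results with earlier ones.

| Work | Network | Agents | Result |
|---|---|---|---|
| Harel et al. (2021) | complete | myopic | exponent at most $r$ |
| Huang et al. (2024) | strongly connected | equilibrium | exponent bounded in $n$ |
| Brandl (2025) | strongly connected | designed | best exponent as $n\to\infty$ |
| Liu (2026) | complete | equilibrium | exact exponent, symmetric binary signals |
| **Theorem 7.2** | strongly connected | equilibrium, Assumption 4.2 | error $\Theta(t^{-\gamma}e^{-rt})$ |
| **Corollary 5.3** | any | any | worst error is not $o(t^{-\gamma}e^{-rt})$ |

*Table 1. Results on the error at time $t$.*

## 3. Related works

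**Learning from actions.** Vives (1993) observed that precise public information slows its own accumulation. Gale and Kariv (2003) used imitation arguments to prove agreement on networks. In the present model, $r$ arises in Harel et al. (2021) as the exponent of the groupthink event. Huang et al. (2024) bound the equilibrium exponent independently of $n$, and Brandl (2025) does so for arbitrary strategies. We use the observation of Huang et al. that confident agents act myopically. We also use Brandl's idea of studying first departures from a consensus history of positive probability.

The closest recent works are Liu (2026) and Rospuskova (2026). The latter studies the complete network and, with symmetric signals, proves a strict gain over isolated learning on general networks. To our knowledge, the subexponential factor was not known on any network with mutual observation.

**Distributed hypothesis testing.** A related literature lets agents exchange beliefs through prescribed update rules (Shahrampour et al., 2016; Lalitha et al., 2018). Such rules can attain the centralized exponent (see Scala et al., 2026). This is impossible in a large group that exchanges only guesses.

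**Barrier estimates.** The factor $3/2$ in $\gamma$ has the same origin as in the maximum of branching Brownian motion (Bramson, 1978) and of branching random walks (Addario-Berry and Reed, 2009; Aïdékon and Shi, 2010). We borrow their ballot estimates. Here, however, the barrier is produced by the equilibrium and is not known in advance.

## 4. Setting

**Signals.** The state $\theta$ is uniform on $\{0,1\}$, and $\mathbb P_\theta$ is the law given $\theta$. At each period $t\ge1$, agent $i$ receives a signal $\xi^i_t$ of law $\mu_\theta$, independently across agents and periods. The laws $\mu_0\neq\mu_1$ are mutually absolutely continuous. Put
$$X^i_t=\log\frac{d\mu_1}{d\mu_0}(\xi^i_t),\qquad S^i_t=\sum_{u\le t}X^i_u,\qquad D_1=\mathbb E_1X,\qquad D_0=-\mathbb E_0X .$$
We assume that $\mathbb E_0e^{zX}<\infty$ for $z$ in a neighborhood of $[0,1]$. This covers bounded and Gaussian log-likelihood ratios.

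**Strategies.** Agent $i$ observes a set $\mathcal N_i\ni i$ of agents. Her information $\mathcal F^i_t$ consists of her signals up to $t$ and the guesses of $\mathcal N_i$ before $t$. Her guess $a^i_t\in\{0,1\}$ is $\mathcal F^i_t$-measurable. Private randomization is included as an uninformative coordinate of the signal. The network is *strongly connected* if a chain of observations leads from any agent to any other.

**Equilibrium.** The payoff of agent $i$, which she does not observe, is $(1-\delta)\sum_t\delta^{t-1}\mathbf 1\{a^i_t=\theta\}$. For $\delta\in(0,1)$, equilibrium means Nash equilibrium. For $\delta=0$, it means that agents are *myopic*: each guess is a most likely state, with arbitrary tie-breaking.

Let $Z^i_t$ be the log-likelihood ratio of $\mathbb P_1$ to $\mathbb P_0$ on $\mathcal F^i_t$, and let $\chi=-\log(1-\delta)$.

**Lemma 4.1** (after Huang et al., 2024). *In equilibrium, almost surely, $a^i_t=1$ if $Z^i_t>\chi$, and $a^i_t=0$ if $Z^i_t<-\chi$.*

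Indeed, let $q$ be the posterior probability that $a^i_t$ is right. The continuation payoff is at most $(1-\delta)q+\delta$, while switching forever to the other guess gives $1-q$. Hence $q/(1-q)\ge1-\delta$.

**Histories.** A history $H$ lists the guesses of all agents, and $H_u$ is its restriction to the first $u$ periods. We only consider histories of positive probability, and we ignore null sets. Let $A_j(H)$ be the set of signal sequences for which the strategy of $j$, fed with $H$, reproduces her guesses in $H$. Then
$$\{\text{play follows }H\}=\bigcap_j\{\xi^j\in A_j(H)\}.\tag{1}$$

Let $V$ be the part of $H_{t-1}$ seen by $i$, called her *view*. Let $\Gamma(V)$ be the union of the sets $\prod_{j\ne i}A_j(H')$ over the histories $H'$ of length $t-1$ with that view. Her view is $V$ exactly on $A_i(H_{t-1})\times\Gamma(V)$. Therefore
$$Z^i_t=S^i_t-b^i_t,\qquad b^i_t=\log\frac{\mathbb P_0(\Gamma(V))}{\mathbb P_1(\Gamma(V))}\le-\sum_{j\ne i}\log\mathbb P_1(A_j(H_{t-1})).\tag{2}$$

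**Rates.** For $\lambda\in[0,1]$, let $d\nu_\lambda\propto e^{-\lambda X}d\mu_1$. As $\lambda$ grows, $\mathrm{KL}(\nu_\lambda\|\mu_1)$ increases strictly from $0$, and $\mathrm{KL}(\nu_\lambda\|\mu_0)$ decreases strictly from $D_1$ to $0$. So there is a unique $\lambda\in(0,1)$ for which $\nu=\nu_\lambda$ satisfies
$$r:=\mathrm{KL}(\nu\|\mu_0)=n\,\mathrm{KL}(\nu\|\mu_1).$$
Define
$$\gamma=\frac{3n}{2(1+(n-1)\lambda)},\qquad\varepsilon_t=(1+t)^{-\gamma}e^{-rt}.$$
Exchanging the two states gives another pair $(r',\gamma')$. We label the states so that $(r,\gamma)\le(r',\gamma')$ lexicographically. In particular, $r<\min(D_0,D_1)$.

For Gaussian signals of equal variance, $D_0=D_1=D$ and
$$\lambda=\frac1{1+\sqrt n},\qquad r=\frac{nD}{(1+\sqrt n)^2},\qquad\gamma=\frac32\sqrt n .$$

We also set
$$v=\frac{n-1}n\,r,\qquad\alpha=\frac{n-1}n\,\gamma,\qquad f(t)=\alpha\log(1+t),\qquad R^i_t=S^i_t-vt .$$
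The walk $R$ is centered under the law $\mathbb P_\nu$ of signals drawn from $\nu$. For the first $t$ signals of one agent,
$$\frac{d\mathbb P_1}{d\mathbb P_\nu}=e^{\lambda R_t-rt/n},\qquad\frac{d\mathbb P_0}{d\mathbb P_\nu}=e^{-(1-\lambda)R_t-rt}.\tag{3}$$
The definition of $\gamma$ gives
$$\tfrac32-\lambda\alpha=\gamma/n,\qquad\tfrac32+(1-\lambda)\alpha=\gamma.\tag{4}$$

The upper bound uses the following condition.

**Assumption 4.2.** The network is strongly connected. Moreover, either it is complete, or both $X>r+2\chi$ and $X<-r-2\chi$ have positive probability.

The condition on $X$ always holds for myopic agents, since $r<\min(D_0,D_1)$. It also holds for all small enough $\delta$, and for every $\delta<1$ when signals are Gaussian.

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\mu_0,\mu_1,n,\delta$ and may change between occurrences.

## 5. Lower bound

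We first explain the value of $\gamma$ informally. Suppose that everyone guesses $0$, and that an agent leaves this consensus when her walk $R$ first crosses $f$. Under $\nu$, a walk stays below $f$ until $t$ and ends near it with probability of order $t^{-3/2}$.

By (3), an agent wrongly leaves at time $t$ in state $0$ with probability about $t^{-3/2-(1-\lambda)\alpha}e^{-rt}$. All agents wrongly stay in state $1$ with probability about $(t^{-3/2+\lambda\alpha}e^{-rt/n})^n$. By (4), these two errors are balanced, and both are of order $\varepsilon_t$.

The next lemma shows that no rule for leaving a consensus does better. It holds for any network and any strategies. The results of this section are proved in Appendix B.

**Lemma 5.1.** *Let $H$ be a history of length $T$ and $k\ge1$ an integer. Suppose that $H$ contains only zeros after period $k$, that $\mathbb P_0(H)\ge e^{-k}$, and that $\mathbb P_0(a^j_u=1)\le e^k\varepsilon_u$ for all $j$ and $u\le T$. Then, for all $j$ and $u\le T$,*
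$$\mathbb P_1(A_j(H_u))\ge e^{-Ck}\varepsilon_u^{1/n}.$$

**Theorem 5.2.** *For every $B\ge1$ there are $s$ and $c_B>0$ with the following property. If a strategy profile satisfies $\mathbb P_0(a^j_t=1)\le B\varepsilon_t$ for all $j$ and $t$, then for all $t>s$,*
$$\mathbb P_1\big(a^j_u=0\text{ for all }j\text{ and all }s<u\le t\big)\ge c_B\,\varepsilon_t .$$

**Corollary 5.3.** *No strategy profile satisfies $\max_i\mathbb P(a^i_t\ne\theta)=o(\varepsilon_t)$.*

## 6. Collective doubt

From now on, fix an equilibrium satisfying Assumption 4.2. Fix also $K\ge\chi$, on which constants may depend. The event of *collective doubt* after $T$ is
$$W_T=\{\text{every agent }i\text{ has }Z^i_u\le K\text{ at some period }u>T\}.$$
Splitting according to the first such period for agent $i$ gives
$$\mathbb P_1(W_T\cap F)\le e^K\,\mathbb P_0(F)\qquad\text{for all }F\in\mathcal F^i_{T+1}.\tag{5}$$
Either all the $R^i_T$ are nonpositive or one of them is positive. So (3) and (5) yield
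$$\mathbb P_1(W_T)\le\mathbb P_1(R_T\le0)^n+ne^K\,\mathbb P_0(R_T>0)\le Ce^{-rT}.\tag{6}$$

To gain the factor $T^{-\gamma}$, we must keep the walks below $f$ at intermediate times. The lower bound provides this. If errors are at most $B\varepsilon_u$, then Lemma 5.1 and (2) limit how convincing a consensus can be. An agent who stays in a typical consensus must then have $R_u\le f(u)+O(1+\log B)$. A ballot probability depends only polynomially on such a shift, which gives the following bound, proved in Appendix C.

**Proposition 6.1.** *Let $B\ge1$. If $\mathbb P_0(a^j_u=1)\le B\varepsilon_u$ for all $j$ and $u\le T$, then*
$$\mathbb P_1(W_T)\le C(1+\log B)^C\,\varepsilon_T .$$

## 7. From one mistake to the whole network

It remains to compare individual mistakes with collective doubt. Define $W'_T$ like $W_T$, with the condition $Z^i_u\ge-K$. Put
$$d_T=\mathbb P_1(W_T)+\mathbb P_0(W'_T),\qquad e_t=\max_{i,\theta}\mathbb P_\theta(a^i_t\ne\theta),\qquad B_t=\max\Big(1,\max_{u\le t}\frac{e_u}{\varepsilon_u}\Big).$$
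The results of this section are proved in Appendix D.

**Proposition 7.1.** *There are constants $K$, $w$ and $C$ such that, for all $t>w$,*
$$e_t\le C\,d_{t-w}+\tfrac12B_t\varepsilon_t .$$

Together, the two propositions bound $B_t$ by a power of its own logarithm. Hence $B_t$ is bounded.

**Theorem 7.2.** *Under Assumption 4.2, in every equilibrium, for every agent $i$ and every $t\ge1$,*
$$c\,t^{-\gamma}e^{-rt}\le\mathbb P(a^i_t\ne\theta)\le C\,t^{-\gamma}e^{-rt}.$$

By Corollary 5.3, no other strategies make all errors asymptotically negligible compared with these. In particular, underrating the information of others cannot improve the order of the error.

**Corollary 7.3.** *In the same setting, there is a constant $s$ such that the following hold.*

1. *For $t>s$, the probability that all agents are wrong throughout $(s,t]$ is at least $c\max_i\mathbb P(a^i_t\ne\theta)$.*
2. *For $t>s$, given that $\theta=1$ and that all agents are wrong at $t$, the probability that someone was right at a period in $[k,t]$ is at most $Ce^{-ck}$.*
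3. *In state $0$, almost surely, $Z^i_t=S^i_t-vt-\alpha\log t+O(1)$ for every agent $i$.*

**Remark 7.4.** The condition $n\ge2$ is necessary. An isolated agent has prefactor $t^{-1/2}$ (Bahadur and Ranga Rao, 1960), whereas the formula for $\gamma$ would give $t^{-3/2}$. She can be right at intermediate times at little cost. In a group, a right guess is seen by someone else and makes a later collective mistake unlikely (Lemma C.2).

## 8. Conclusion

We determined the error in repeated social learning up to constant factors. Its order is the same on all strongly connected networks, and a designer cannot improve it. Three questions remain.

**Patient agents with bounded signals:** Our upper bound does not cover incomplete networks when the condition on $X$ in Assumption 4.2 fails. Can learning be slower there?

**The leading constant:** Does $t^\gamma e^{rt}\,\mathbb P(a^i_t\ne\theta)$ converge for Gaussian signals?

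**Richer models:** What is the prefactor with more than two states, or with agents of unequal precision?

## References

- Addario-Berry, L. and Reed, B. (2009). Minima in branching random walks. *Annals of Probability*.
- Aïdékon, E. and Shi, Z. (2010). Weak convergence for the minimal position in a branching random walk: a simple proof. *Periodica Mathematica Hungarica*.
- Bahadur, R. R. and Ranga Rao, R. (1960). On deviations of the sample mean. *Annals of Mathematical Statistics*.
- Bramson, M. (1978). Maximal displacement of branching Brownian motion. *Communications on Pure and Applied Mathematics*.
- Brandl, F. (2025). The social learning barrier. arXiv:2504.12136.
- Gale, D. and Kariv, S. (2003). Bayesian learning in social networks. *Games and Economic Behavior*.
- Gnedenko, B. V. and Kolmogorov, A. N. (1954). *Limit Distributions for Sums of Independent Random Variables*.
- Harel, M., Mossel, E., Strack, P. and Tamuz, O. (2021). Rational groupthink. *Quarterly Journal of Economics*. arXiv:1412.7172.
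- Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*.
- Huang, W., Strack, P. and Tamuz, O. (2024). Learning in repeated interactions on networks. *Econometrica*. arXiv:2112.14265.
- Kozlov, M. V. (1976). On the asymptotic behavior of the probability of non-extinction for critical branching processes in a random environment. *Theory of Probability and its Applications*.
- Lalitha, A., Javidi, T. and Sarwate, A. (2018). Social learning and distributed hypothesis testing. *IEEE Transactions on Information Theory*.
- Liu, S. L. (2026). Faster than autarky. arXiv:2612.00118.
- Mallein, B. (2015). Maximal displacement in a branching random walk through interfaces. *Electronic Journal of Probability*.
- Rospuskova, O. (2026). Learning faster by watching others. arXiv:2612.04712.
- Scala, F., Carpentiero, M., Matta, V. and Sayed, A. H. (2026). Performance evaluation of social learning. arXiv:2606.09176.
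- Shahrampour, S., Rakhlin, A. and Jadbabaie, A. (2016). Distributed detection: finite-time analysis and impact of network topology. *IEEE Transactions on Automatic Control*.
- Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. *Transactions of the AMS*.
- Stone, C. (1965). A local limit theorem for nonlattice multi-dimensional distribution functions. *Annals of Mathematical Statistics*.
- Vives, X. (1993). How fast do rational agents learn? *Review of Economic Studies*.

## Appendix A. Random walk estimates

In this appendix, probabilities are taken under $\mathbb P_\nu$. The steps of $R$ are centered, nondegenerate, and have exponential moments near zero. We use two classical facts about centered walks of finite positive variance.

- For $y\ge0$, $\mathbb P(\max_{u\le m}R_u\le y)\le C(1+y)/\sqrt{1+m}$. The same holds for $-R$ (Kozlov, 1976).
- We have $\sup_x\mathbb P(R_m\in[x,x+1])\le C/\sqrt{1+m}$. Moreover, there is $K_0$ such that $\mathbb P(R_m\in[x-K_0,x])\ge c/\sqrt m$ for all large $m$ and $|x|\le\sqrt m$. These follow from the local limit theorems (Gnedenko and Kolmogorov, 1954; Stone, 1965).

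The next lemma is of a standard type; see Mallein (2015) for sharper versions.

**Lemma A.1.**

*(a) Let $0\le j\le N$, $x,z\ge0$ and $y\in\mathbb R$. Given $R_j=y+f(j)-x$, the probability that $R_u\le y+f(u)$ for all $j\le u\le N$ and that $y+f(N)-R_N\in[z,z+1]$ is at most*
$$C(1+x)^3(1+z)(1+N-j)^{-3/2}.$$

*(b) There is $N_0$ such that, for $N\ge N_0$,*
$$\mathbb P\big(R_u\le f(u)\text{ for all }u\le N,\ R_N\ge f(N)-K_0\big)\ge cN^{-3/2}.$$

*Proof.* (a) For $h\ge0$,
$$\mathbb P\Big(\max_{u\le l}R_u\le h,\ R_l\ge0\Big)\le C(1+h)^3(1+l)^{-3/2}.$$
To see this, cut the steps into three nearly equal blocks. Apply Kozlov's bound to the first block and to the time reversal of the last. Given these two blocks, the sum of the middle one must fall in an interval of length $h$.

Now decompose according to a time $l$ at which $R$ is maximal on $[0,m]$:
$$\mathbb P\big(R_u\le x+f(u)\ \forall u\le m\big)\le\sum_{l=0}^m\frac{C(1+x+f(l))^3}{(1+l)^{3/2}(1+m-l)^{1/2}}\le\frac{C(1+x)^3}{\sqrt{1+m}}.$$

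Finally, cut $[j,N]$ into three blocks. The last display applies to the first block, since $f(j+u)-f(j)\le f(u)$. On the last block, $R_{N-u}-R_N\le z+1$ because $f$ increases, so Kozlov's bound applies. Given both, the sum of the middle block must fall in an interval of length one. Multiplying the three bounds proves (a).

(b) The event $R_N\in[f(N)-K_0,f(N)]$ has probability at least $c/\sqrt N$ and is invariant under cyclic shifts of the steps. At least one of the $N$ shifts satisfies $R_u\le(u/N)R_N$ for all $u$: start from a maximizer of $R_u-(u/N)R_N$ (Spitzer, 1956). By concavity, $(u/N)f(N)\le f(u)$. ∎

## Appendix B. Lower bound

### Proof of Lemma 5.1

Prefixes of $H$ satisfy the same hypotheses, so it suffices to treat $u=T$. Fix $j$ and write $A_u=A_j(H_u)$.

**Leaving the consensus.** Let $k<u\le T$. If $\xi^j\in A_{u-1}\setminus A_u$ and every other agent $i$ has signals in $A_i(H_{u-1})$, then $a^j_u=1$. By (1), the condition on the other agents has $\mathbb P_0$-probability at least $e^{-k}$. Hence
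$$\mathbb P_0(A_{u-1}\setminus A_u)\le e^{2k}\varepsilon_u,\qquad\mathbb P_0(A_T)\ge e^{-k}.\tag{7}$$

**Short horizons.** Since $\mathbb E_0e^{-zX}<\infty$ for some $z>0$, Markov's inequality gives a constant $C_1$ such that
$$O_m=\{S_m\ge-C_1(m+k)\}$$
satisfies $\mathbb P_0(O_m^c)\le e^{-k}/2$ for every $m$. Let $L=C_2k$, where the positive integer $C_2$ is chosen below. If $T<L+N_0$, then
$$\mathbb P_1(A_T)\ge e^{-C_1(T+k)}\,\mathbb P_0(A_T\cap O_T)\ge e^{-Ck},$$
which is enough. So assume that $N=T-L\ge N_0$.

**A hybrid law.** Let $\mathbb P'$ draw the first $L$ signals from $\mu_0$ and the later ones from $\mu_1$. Put $R'_m=R_{L+m}-R_L$, and let $G$ be the event of Lemma A.1(b) for the walk $R'$. By (4),
$$e^{\lambda f(N)-rN/n}=(1+N)^{3/2}\varepsilon_N^{1/n}.$$
The event $G$ is independent of the first $L$ signals. So (3) and Lemma A.1(b) give
$$\mathbb P'(A_L\cap O_L\cap G)\ge c\,e^{-k}\varepsilon_N^{1/n}.\tag{8}$$

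**Mass lost at each period.** Let $1\le m\le N$ and condition on the first $L+m$ signals. The event $G$ requires $x=f(m)-R'_m\ge0$. By (3) and Lemma A.1(a), its conditional probability under $\mathbb P'$ is at most
$$C(1+x)^3(1+N-m)^{-3/2}\,e^{\lambda(f(N)-R'_m)-r(N-m)/n}.$$
The density of $\mathbb P'$ with respect to $\mathbb P_0$ on these signals is $e^{vm+R'_m}$. We have $v+r/n=r$, and $(1+x)^3e^{-(1-\lambda)x}$ is bounded. The product of the conditional probability and the density is therefore at most
$$C\,e^{rm}(1+m)^{(1-\lambda)\alpha}\Big(\frac{1+N}{1+N-m}\Big)^{3/2}\varepsilon_N^{1/n}.$$
Using (7), the inequality $\varepsilon_{L+m}\le e^{-rL}\varepsilon_m$, and (4), we obtain
$$\mathbb P'\big(G\cap(A_L\setminus A_T)\big)\le Ce^{2k-rL}\varepsilon_N^{1/n}\sum_{m=1}^N\Big(\frac{1+N}{(1+m)(1+N-m)}\Big)^{3/2}\le Ce^{2k-rL}\varepsilon_N^{1/n}.$$

**Final bound.** The constants here and in (8) do not depend on $C_2$. For $C_2$ large, the loss is at most half of the right side of (8). On $O_L$, we have $d\mathbb P_1/d\mathbb P'=e^{S_L}\ge e^{-C_1(L+k)}$. Since $\varepsilon_N\ge\varepsilon_T$, the lemma follows. ∎

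### Proofs of Theorem 5.2 and Corollary 5.3

Choose $s$ such that $nB\sum_{u>s}\varepsilon_u\le1/2$. In state $0$, all guesses after $s$ are zeros with probability at least $1/2$. Hence some infinite history $H$ of this kind has $\mathbb P_0(H)\ge2^{-ns-1}$. Apply Lemma 5.1 to $H_t$ with $k=\lceil ns+1+\log B\rceil$. Multiplying over the agents, by (1), gives $\mathbb P_1(H_t)\ge e^{-nCk}\varepsilon_t$. This proves the theorem.

If all errors were $o(\varepsilon_t)$, its hypothesis would hold for some $B$. Its conclusion would then be a contradiction. ∎

## Appendix C. Proofs for collective doubt

The labeling of the states is used in this appendix only through $r<\min(D_0,D_1)$.

**Notation.** Fix $T$. Let $\mathbb Q^i$ be the law under which agent $i$ draws her signals from $\nu$ and the others draw theirs from $\mu_0$. For an integer $L\ge1$, put
$$G^L_j=\{R^j_u\le f(u)+L\text{ for all }L\le u\le T\},\qquad G^L=\bigcap_jG^L_j .$$
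These events increase with $L$.

**Lemma C.1.** *Let $F\in\mathcal F^i_{T+1}$. Suppose that $F\subset F'$, where $F'$ is determined by the first $\min(L,T)$ signals of $i$ and the signals of the other agents. If $\mathbb Q^i(F')\le\eta$, then*
$$\mathbb P_1(W_T\cap F\cap G^L)\le CL^{4n}\eta^c\,\varepsilon_T .$$

*Proof.* We may assume $0<\eta\le1$. For every real $x$, we claim that
$$\mathbb Q^i\big(F'\cap G^L_i,\ R^i_T-f(T)\in[x,x+1]\big)\le CL^4\sqrt\eta\,(1+|x|)(1+T)^{-3/2}.$$
If $L>T/2$, this holds because the left side is at most $\eta$. Otherwise, condition on the signals that determine $F'$ and apply Lemma A.1(a) from time $L$. The final distance to the barrier is at most $L+|x|$. The initial distance is $f(L)+L-R^i_L$, whose sixth moment is at most $CL^6$. The Cauchy–Schwarz inequality gives the claim.

Summing over unit intervals, and using (3) and (4), we get
$$\mathbb P_0\big(F\cap G^L_i,\ R^i_T>f(T)+x\big)\le CL^4\sqrt\eta\,(1+|x|)\,e^{-(1-\lambda)x}\varepsilon_T .$$
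The same bound holds for any agent $j$ without $F$ and with $\eta=1$. In the same way,
$$\mathbb P_1\big(G^L_j,\ R^j_T\le f(T)+x\big)\le CL^4(1+|x|)\,e^{\lambda x}\varepsilon_T^{1/n}.$$

Define $z\ge0$ by $\sqrt\eta=e^{-(n+1)z}$. Take $x_i=-nz$ and $x_j=z$ for $j\ne i$. Either $R^j_T\le f(T)+x_j$ for all $j$, and we use independence, or this fails for some $j$, and we use (5) for that agent. Hence
$$\mathbb P_1(W_T\cap F\cap G^L)\le CL^{4n}(1+z)^n\big(e^{-\lambda z}+e^{-(1-\lambda)z}+e^{-z}\big)\varepsilon_T ,$$
which proves the lemma. ∎

**Lemma C.2.** *For $j\neq i$ and $k\ge1$, we have $\mathbb Q^i(a^j_k=1)\le Ce^{-ck}$.*

*Proof.* Fix $\kappa\in(r,D_0)$ and put $\zeta=(\kappa-r)/2$. By Chernoff's bound, the events $\{S^j_k>-\kappa k\}$ and $\{R^i_k>\zeta k\}$ have $\mathbb Q^i$-probability at most $e^{-ck}$. Outside the second event, the density $d\mathbb Q^i/d\mathbb P_0$ on the first $k$ periods is at most $e^{(r+\zeta)k}$. By Lemma 4.1,
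$$\mathbb P_0(a^j_k=1,\ S^j_k\le-\kappa k)\le e^\chi\,\mathbb P_1(S^j_k\le-\kappa k)\le e^{\chi-\kappa k}.$$
The remaining case therefore contributes at most $e^{\chi-\zeta k}$. ∎

### Proof of Proposition 6.1

Let $M\ge1$ be a constant chosen below. The *index* of a history $H$ of length $T$ is the least integer $k\ge1$ such that $H$ has only zeros after period $k$ and $\mathbb P_0(H)\ge e^{-Mk}$. It may exceed $T$. We prove that
$$\mathbb P_1(W_T,\ \text{index}=k)\le C(k+\log B)^{4n}e^{-ck}\varepsilon_T .\tag{9}$$
Summing over $k$ then gives the proposition.

**The barrier.** Let $H$ have index $k$. Lemma 5.1 applies with parameter $k'=\lceil Mk+\log B\rceil$. Since $-\frac{n-1}n\log\varepsilon_u=vu+f(u)$, inequality (2) gives
$$b^i_u\le vu+f(u)+Ck'\qquad(u\le T).\tag{10}$$
For $k<u\le T$, agent $i$ guesses $0$, so $S^i_u\le b^i_u+\chi$. Thus index $k$ implies $G^y$, for an integer $y$ with $k<y\le C(Mk+\log B)$.

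For $k=1$, Lemma C.1 with $\eta=1$ now gives (9). For $k\ge2$, the minimality of the index leaves two cases.

**First case: $k\le T$ and some agent $j$ guesses $1$ at period $k$.** Some agent $i\ne j$ observes $j$. Apply Lemma C.1 with $F=F'=\{a^j_k=1\}$ and $L=y$, and bound $\eta$ by Lemma C.2. After summing over $j$, this case contributes at most $Cy^{4n}e^{-ck}\varepsilon_T$.

**Second case: $H$ has only zeros after $k-1$, and $\mathbb P_0(H)<e^{-M(k-1)}$.** There are at most $2^{nk}$ such histories. For each of them, (1) gives an agent $j$ with
$$p:=\mathbb P_0(A_j(H))\le e^{-Mk/(2n)}.$$
We show below that, with constants independent of $M$,
$$\mathbb P_1(W_T,\ \text{play follows }H)\le Cy^{4n}e^{Ck}p^c\,\varepsilon_T .\tag{11}$$
For $M$ large enough, the second case then contributes at most $Cy^{4n}e^{-k}\varepsilon_T$, and (9) follows.

**Proof of (11) on the complete network.** Take any $i\neq j$. Apply Lemma C.1 with $F=\{\text{play follows }H\}$, $F'=\{\xi^j\in A_j(H)\}$, $\eta=p$ and $L=y$.

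**Proof of (11) on other networks.** Put $s=\min(k-1,T)$. The thresholds $b^j_u$ are fixed by $H$. For $s\le\ell\le T$, define the following set, which depends on the first $\ell$ signals of $j$:
$$E_\ell=A_j(H_\ell)\cap\{S_\ell\le S_s\}\cap\{S_\ell\le b^j_u+\chi\text{ for all }\ell<u\le T\}.$$
These sets cover $A_j(H)$: take for $\ell$ a time at which $S$ is minimal on $[s,T]$.

Conversely, suppose that a sequence lies in $E_\ell$ and that $S_u-S_\ell<-2\chi$ for all $u>\ell$. Then $S_u-b^j_u<-\chi$ on $(\ell,T]$, so the sequence lies in $A_j(H)$ by Lemma 4.1. Such a continuation has $\mathbb P_0$-probability at least some constant $p_*>0$. Indeed, its first step is below $-2\chi$ with positive probability, and a walk with negative drift has a positive probability of never exceeding its starting point. Therefore $\mathbb P_0(E_\ell)\le p/p_*$.

Let $\Lambda=\mathbb E_1e^{-\lambda X}$. Hölder's inequality gives the first bound below. Chernoff's bound gives the second, because $S$ has drift $v>0$ under $\nu$:
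$$\mathbb P_\nu(E_\ell)\le\Lambda^{-\ell}(p/p_*)^\lambda,\qquad\mathbb P_\nu(E_\ell)\le e^{-c(\ell-s)}.$$
A geometric mean with a small enough weight on the first bound yields
$$\mathbb P_\nu(E_\ell)\le Cp^ce^{Cs-c\ell}.$$
Apply Lemma C.1 to agent $j$, with $F=F'=\{\xi^j\in E_\ell\}$ and $L=y+\ell$. Summing over $\ell$ proves (11). ∎

## Appendix D. Proofs for the equilibrium bound

We repeatedly use that $d_T$ is nonincreasing and that $\varepsilon_{t-q}\le\varepsilon_t/\varepsilon_q$. In particular, $e_{t-q}\le B_t\varepsilon_t/\varepsilon_q$.

### Proposition 7.1 on the complete network

Let $g_t=\sum_H\min(\mathbb P_0(H),\mathbb P_1(H))$, where the sum is over histories of length $t$. Splitting the sum according to $a^1_t$ gives $g_t\le2e_t$. Every agent sees the whole history, so Lemma 4.1 gives $e_{t+1}\le e^\chi g_t$.

Fix $H$ of length $t$ with $\mathbb P_1(H)\le\mathbb P_0(H)$; the other case is symmetric. By (1) and (2), the variables $Z^i_{t+1}$ are independent under $\mathbb P_1(\cdot\mid H)$.

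Suppose first that $\mathbb P_1(Z^i_{t+1}\le K\mid H)\ge e^{-K}$ for all $i$. Then the extensions of $H$ contribute to $g_{t+1}$ at most
$$\mathbb P_1(H)\le e^{nK}\,\mathbb P_1(H\cap W_t).$$
Otherwise, this inequality fails for some agent $i$. The extensions of $H$ then contribute at most
$$\mathbb P_1(H,\ a^i_{t+1}=0)+\mathbb E_1\big[e^{-Z^i_{t+1}};\,H,\ a^i_{t+1}=1\big]\le(2+e^\chi)e^{-K}\,\mathbb P_1(H),$$
where we split the expectation according to whether $Z^i_{t+1}\le K$.

Thus $g_{t+1}\le e^{nK}d_t+(2+e^\chi)e^{-K}g_t$, and for $t>2$,
$$e_t\le e^{\chi+nK}d_{t-2}+2e^\chi(2+e^\chi)e^{-K}e_{t-2}.$$
Taking $K$ large proves the proposition with $w=2$. ∎

### Proposition 7.1 on other networks

Take $K=\chi$. By Assumption 4.2, we can fix $\kappa\in(r,\min(D_0,D_1))$ such that $X>\kappa+2\chi$ and $X<-\kappa-2\chi$ both have positive probability. The argument is then symmetric in the two states.

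Let $\Pi_j(s,t)$ be the event that $j$ guesses $1$ throughout $[s,t]$. We first show that an agent is rarely wrong for long while a neighbor contradicts her.

**Lemma D.1.** *For $l\in\mathcal N_j$, $1\le N<t$ and $1\le q<t$,*
$$\mathbb P_0\big(\Pi_j(t-N,t),\ a^l_{t-q}=0\big)\le Ce^{-cN}B_t\varepsilon_t/\varepsilon_q .$$

*Proof.* Put $s=t-N$ and $m=\lceil\beta N\rceil$, where $\beta>0$ satisfies $\kappa(1-\beta)>r$. All signals below belong to agent $j$. Let $\tau$ be the first $u>s$ with $X_u\le\kappa$. Call the signals *steep* if $\tau>t-m$ or $S_t-S_\tau\ge\kappa(t-\tau)$.

**Steep signals.** Since $\mathbb E_0e^X=1$, Markov's inequality gives $\mathbb P_0(\tau>t-m)\le e^{-\kappa(N-m)}$. For each $u\in(s,t-m]$, it also gives
$$\mathbb P_0\big(\tau=u,\ S_t-S_u\ge\kappa(t-u)\big)\le e^{-\kappa(N-1)}.$$
Steepness is independent of $a^j_s$. So steep signals contribute at most
$$(N+1)e^{-\kappa(N-m)}e_s\le Ce^{-cN}B_t\varepsilon_t .$$

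**Other signals.** The rest of the event belongs to $\mathcal F^j_t$ and implies $a^j_t=1$. By Lemma 4.1, its $\mathbb P_0$-probability is at most $e^\chi$ times its $\mathbb P_1$-probability.

Fix a view $V$ of agent $j$ at time $t$ that is compatible with the event. Let $A$ be the set of her signal sequences that reproduce her guesses in $V$ and give $a^j_t=1$. We claim that
$$\mathbb P_1(A,\ \text{not steep})\le CNe^{-cm}\,\mathbb P_1(A).\tag{12}$$

Fix $u\in(s,t-m]$, and fix the first $u-1$ signals, consistent with $V$. Let $\mathcal M$ be the increasing set of vectors $(X_{u+1},\dots,X_t)$ such that
$$S_{u-1}+\kappa+X_{u+1}+\dots+X_{u'}\ge b^j_{u'}-\chi\qquad\text{for all }u\le u'\le t .$$
A sequence of $A$ with $\tau=u$ has its tail in $\mathcal M$. Conversely, if the tail is in $\mathcal M$ and $X_u>\kappa+2\chi$, then $S_{u'}-b^j_{u'}>\chi$ on $[u,t]$, so the sequence is in $A$. The conditional probability of $A$ is therefore at least $c\,\mathbb P_1(\mathcal M)$.

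Under a product measure, an increasing event and a decreasing event are negatively correlated (Harris, 1960). Since $\kappa<D_1$, Chernoff's bound then gives
$$\mathbb P_1\big(\mathcal M,\ S_t-S_u<\kappa(t-u)\big)\le e^{-cm}\,\mathbb P_1(\mathcal M).$$
Integrating over the first $u-1$ signals and summing over $u$ proves (12).

Multiply (12) by $\mathbb P_1(\Gamma(V))$ and sum over $V$. Each of these views contains the guess $a^l_{t-q}=0$, which is a mistake in state $1$. The total is at most $CNe^{-cm}e_{t-q}$, and the lemma follows. ∎

The *distance* from one agent to another is the length of a shortest chain of observations. It is at most $n-1$.

**Long mistakes.** We claim that for every $\eta>0$ there is $N(\eta)$ such that, for all $j$ and all large enough $t$,
$$\mathbb P_0\big(\Pi_j(t-N(\eta),t)\big)\le d_{t-n}+\eta B_t\varepsilon_t .\tag{13}$$

Set $m_{n-1}=0$; the integers $m_{n-2},\dots,m_0$ will be chosen in this order. To an agent $l$ at distance $h$ from $j$, attach the event $\Pi_l(t-h-m_h,\,t-h)$. If all these events occur, then so does $W'_{t-n}$.

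Suppose instead that the event of $j$ occurs and some other event fails. Then there is an agent at some distance $h$ whose event occurs, and who observes an agent at distance $h+1$ whose event fails. By Lemma D.1, for each such pair this has probability at most
$$\frac{C(m_{h+1}+1)\,e^{-cm_h}}{\varepsilon_{m_{h+1}+1}\,\varepsilon_h}\,B_t\varepsilon_t .$$
Choose $m_h$ so that the fraction is at most $\eta/n^2$. Summing over pairs proves (13) with $N(\eta)=m_0$.

**Single mistakes.** We now bound $\mathbb P_1(a^i_t=0)$. Set $J_0=0$ and $J_{h+1}=J_h+1+N(\eta_h)$, where
$$\eta_h=\frac{e^{-\chi}\,\varepsilon_{J_h+1}}{2n^2(J_h+1)}.$$
To an agent at distance $h$ from $i$, attach the event that she guesses $0$ at some period of $[t-J_h,t]$. If all these events occur, then so does $W_{t-J_{n-1}-1}$.

Suppose instead that $a^i_t=0$ and some event fails. Then some agent $l$, at a distance $h$, guesses $0$ at a period $u\in[t-J_h,t]$, and she observes an agent $j$ for whom $\Pi_j(u-1-N(\eta_h),\,u-1)$ holds. This last event belongs to $\mathcal F^l_u$. By Lemma 4.1 and (13), for each $(l,j,u)$ the $\mathbb P_1$-probability is at most
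$$e^\chi\big(d_{u-1-n}+\eta_hB_t\varepsilon_t/\varepsilon_{J_h+1}\big).$$
Summing over $(l,j,u)$ gives $Cd_{t-w}+\frac12B_t\varepsilon_t$ for all $t>w$, with $w$ a large enough constant. Mistakes in state $0$ are bounded in the same way. ∎

### Proof of Theorem 7.2

**Both kinds of doubt.** Proposition 6.1 gives $\mathbb P_1(W_T)\le C(1+\log B_T)^C\varepsilon_T$. We check that $\mathbb P_0(W'_T)$ obeys a bound of the same form.

If $r'>r$, this follows from (6) with the states exchanged. If $r'=r$, put $\Delta=\gamma'-\gamma\ge0$. Then $r'<\min(D_0,D_1)$, so Proposition 6.1 applies with the states exchanged and $B=B_T(1+T)^\Delta$. It gives
$$\mathbb P_0(W'_T)\le C\big(1+\log B_T+\Delta\log(1+T)\big)^C(1+T)^{-\Delta}\varepsilon_T\le C(1+\log B_T)^C\varepsilon_T .$$

**Upper bound.** By Proposition 7.1, for $t>w$,
$$e_t/\varepsilon_t\le C(1+\log B_t)^C+B_t/2 .$$
For $t\le w$, the left side is at most $1/\varepsilon_w$. Taking the maximum over the periods up to $t$ gives $B_t\le C(1+\log B_t)^C$. Each $B_t$ is finite, so $B_t\le C$ for all $t$.

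**Lower bound.** Theorem 5.2 now applies with a constant $B$, and gives the lower bound for $t>s$. For $t\le s$, the error is at least that of the best test based on all $ns$ signals, which is positive. ∎

### Proof of Corollary 7.3

Item 1 combines Theorems 5.2 and 7.2.

For item 2, if all agents guess $0$ at $t$, then $W_{t-1}$ occurs. A guess $1$ at a period in $[k,t-1]$ forces the index of $H_{t-1}$ to be at least $k$. Sum (9) over these indices, with $B$ constant, and divide by the bound of Theorem 5.2.

For item 3, the Borel–Cantelli lemma shows that in state $0$ the history $H$ is almost surely zero from some period on. There are countably many such histories, so we may assume $\mathbb P_0(H)>0$. Below, constants may depend on $H$.

As in (10), Lemma 5.1 gives $b^i_t\le vt+f(t)+O(1)$. For the reverse inequality, let $V$ be the view of $i$ at a large time $t$. Then
$$\mathbb P_1(A_i(H_{t-1}))\,\mathbb P_1(\Gamma(V))\le\mathbb P_1(a^i_{t-1}=0)\le C\varepsilon_{t-1}.$$
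By Lemma 5.1, this implies $\mathbb P_1(\Gamma(V))\le C\varepsilon_{t-1}^{(n-1)/n}$. Since $\mathbb P_0(\Gamma(V))\ge\mathbb P_0(H)$, formula (2) gives $b^i_t\ge vt+f(t)-O(1)$. ∎
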